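\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{center}
{\bf\Large Second-Order KKT Points of Quasi-Norm\\ \vspace{0.1in}
Regularized Portfolios via Symmetry}\\ \vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
In this paper, we simplify the proof of a theorem of Chen, Li, Tolman, Wang
and Ye: their interior point algorithm for $\ell_{1/2}$-norm regularized
portfolio selection reaches an $\varepsilon$ scaled second-order KKT solution,
or an $\varepsilon$ global minimizer, within $O(\varepsilon^{-3/2})$
iterations. The original proof rests on the multiplier characterization of the
global solutions of a nonconvex trust-region problem. We replace that theory by
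two lines of algebra, which use only the convexity and central symmetry of the
trust region. Taylor's theorem then finishes the proof. The iterates and the
hypotheses are unchanged, the constant in the iteration bound improves, and the
alternative of a global minimizer is not needed. We also include a direct
derivation of the sparsity bounds for second-order KKT points.

\section{Introduction}

Since Markowitz \cite{Mar}, portfolio selection has been posed as a quadratic
program that weighs variance against expected return. Its solutions may contain
many small positions, and a penalty is a natural way to remove them. The
$\ell_1$-norm penalty of \cite{Bro} is constant on portfolios without short
sales. For this reason Chen, Li, Tolman, Wang and Ye \cite{CLTWY} penalize the
$\ell_p$ quasi-norm with $p=1/2$. Building on the lower bound theory of
\cite{CXY}, they show in a few lines that second-order KKT points of their
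model are sparse. Most of their mathematical work goes into the theorem that
such points can be approximated in $O(\varepsilon^{-3/2})$ iterations. This is
the result we call the main theorem.

The rate $O(\varepsilon^{-3/2})$ goes back to the cubic regularization method
of \cite{NP}. In \cite{BCY}, it is obtained for non-Lipschitz objectives by an
affine scaling trust-region method, which \cite{CLTWY} extend to linear
equality constraints. Later, \cite{HLY} treat more general objectives and
\cite{DS} more general convex constraints. The shortest trust-region analysis
with this rate that we know is due to Ye and is presented in
\cite[Section 2.5]{CLR}. It concerns unconstrained problems with a Lipschitz
Hessian.

The proofs in \cite{CLTWY} and \cite{CLR} start from the same nontrivial fact
\cite{Gay,Sor}: a global minimizer $s$ of $g^Th+\frac12h^THh$ over
$\|h\|\le r$ admits a multiplier $\mu\ge0$ with
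\begin{equation}\label{mult}
(H+\mu I)s=-g,\qquad H+\mu I\succeq0,\qquad \mu(r-\|s\|)=0 .
\end{equation}
They then analyze large and small $\mu$ separately. With affine scaling and
equality constraints, \cite{CLTWY} must also carry the multipliers and a null
space basis from one iterate to the next.

Our objective is to prove the main theorem without \eqref{mult}. Comparing the
quadratic model at $h$ and $-h$ shows that a small model decrease forces nearly
nonnegative curvature. The key observation is that this curvature bound,
\emph{applied to the step itself}, also forces a small model gradient at the
new point. The contributions are (i) a self-contained proof with no
trust-region multiplier, no case analysis and no null space bases; (ii) a
slightly stronger conclusion for the same iterates, with a bound $24$ times
smaller; and (iii) as a by-product, the same guarantee for certain steps that
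are only required to be stationary for the subproblem.

Several ingredients are borrowed. Choosing the better sign of a negative
curvature direction is standard; see \cite[Lemma 2.2]{CLR}. The model decrease
serves as an optimality measure in \cite{CGT}, and \cite{HLY} stop when the
progress per iteration is small. Bounding third derivatives in a local norm is
the idea behind self-concordance \cite{NN}. For a Euclidean ball, the
inequalities of our Lemma \ref{sym} also follow from \eqref{mult}, so they are
implicit in the earlier proofs, and a similar alternative between model
decrease and model gradient appears in \cite{WZTZL}. What we add is their
direct derivation and the shorter proof that results.

Section 2 fixes the models and the algorithm. Section 3 states the theorems and
illustrates them on toy examples, and Section 4 discusses extensions. The
sparsity bounds are proved in Appendix I and the main theorem in Appendix II.

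\section{The Models and the Algorithm}

Let $Q$ be the covariance matrix of $n$ stocks, $c$ a multiple of their
expected return vector, $e$ the all-ones vector and $\lambda>0$. The
regularized no-shorting Markowitz model is
\begin{equation}\label{port}
\begin{array}{rl}
\min & \displaystyle f(x):=\frac12x^TQx-c^Tx+\lambda\sum_{i=1}^n\sqrt{x_i}\\[0.3cm]
\mbox{s.t.} & e^Tx=1,\quad x\ge0 .
\end{array}
\end{equation}
As in \cite{CLTWY}, the algorithm is analyzed for the more general model
\begin{equation}\label{gen}
\begin{array}{rl}
\min & f(x)\\[0.1cm]
\mbox{s.t.} & Ax=b,\quad x\ge0,
\end{array}
\end{equation}
where $Q$ may be any symmetric matrix. We keep their assumption: a feasible
point $x^0>0$ is given, and for some $R\ge1$,
\begin{equation}\label{level}
\|x\|_\infty\le R\quad\mbox{for every feasible $x$ with } f(x)\le f(x^0).
\end{equation}
In particular, the optimal value $f^*$ of \eqref{gen} is finite.

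We write $\|\cdot\|$ for the Euclidean norm, $X={\rm Diag}(x)$ and
$Z={\rm Diag}(z)$. A feasible point $z>0$ is an \emph{$\varepsilon$ scaled
second-order KKT solution} if
\begin{align}
\|Z\nabla f(z)-ZA^Ty\|&\le\varepsilon
   &&\mbox{for some } y,\label{kkt1}\\
u^TZ\nabla^2f(z)Zu&\ge-\sqrt\varepsilon\,\|u\|^2
   &&\mbox{whenever } AZu=0.\label{kkt2}
\end{align}
Since $Z\nabla f(z)=Z(Qz-c)+\frac\lambda2\sqrt z$ and
$Z\nabla^2f(z)Z=ZQZ-\frac\lambda4\sqrt Z$, these are the conditions of
\cite{CLTWY}.

Their interior point algorithm uses a fixed radius $r=\beta\sqrt\varepsilon<1$.
At $x=x^k$ it computes a minimizer $s$ of
\begin{equation}\label{sub}
\begin{array}{rl}
\min & m(h):=\nabla f(x)^Th+\frac12h^T\nabla^2f(x)h\\[0.2cm]
\mbox{s.t.} & h\in B:=\{h:\ Ah=0,\ \|X^{-1}h\|\le r\},
\end{array}
\end{equation}
and sets $x^{k+1}=x+s$. Because $|s_i|\le rx_i$, all iterates are feasible and
positive.

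\section{Sparsity and Complexity Theory}

\subsection{Bounds on the Holdings at KKT Points}

We begin with the result that explains why second-order points are wanted. Let
$\bar x$ be feasible for \eqref{port}, with support $P$ of size $K$, and let
$\bar Q$ be the principal submatrix of $Q$ indexed by $P$. The second-order
necessary condition at $\bar x$ is
\begin{equation}\label{soc}
v^T\bar Qv\ \ge\ \frac\lambda4\sum_{j\in P}v_j^2\,\bar x_j^{-3/2}
\qquad\mbox{for all } v\in\mathbb R^P \mbox{ with } e^Tv=0 .
\end{equation}
With $e^i$ the $i$th unit vector of $\mathbb R^P$, define the projected
variances
\[
L_i=\Big(e^i-\frac eK\Big)^T\bar Q\Big(e^i-\frac eK\Big)
=\bar Q_{ii}-\frac2K(\bar Qe)_i+\frac1{K^2}e^T\bar Qe,\qquad i\in P .
\]

\begin{theorem}[\cite{CLTWY}]\label{sparse}
Every second-order KKT solution $\bar x$ of \eqref{port} has the following
properties.
\begin{description}
\item{\rm(i)} $\displaystyle (K-1)K^{3/2}\le\frac4\lambda\sum_{i\in P}L_i
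=\frac4\lambda\Big[{\rm tr}(\bar Q)-\frac1Ke^T\bar Qe\Big]$.
\item{\rm(ii)} For each $i\in P$, either $L_i=0$, $K=1$ and $\bar x_i=1$, or
$L_i>0$ and
\[
\bar x_i\ge\Big(\frac{\lambda(K-1)^2}{4L_iK^2}\Big)^{2/3}.
\]
\end{description}
\end{theorem}
\begin{proof} This is given in Appendix I. \end{proof}

For this theorem we only streamline the original argument, using one test
vector per stock in place of the projected Hessian matrix.

\subsection{Complexity of the Interior Point Algorithm}

We now state the main theorem, with explicit constants.

\begin{theorem}\label{main}
Assume \eqref{level} and put $M=\lambda\sqrt R$. Let $\varepsilon\in(0,1]$ and
\[
0<\beta\le\tau:=\min\Big\{\frac12,\ \frac1{9M}\Big\}.
\]
Then there is a first index $k$ with $f(x^k)-f(x^{k+1})\le\frac12Mr^3$. It
satisfies
\[
k\le\frac{2\,(f(x^0)-f^*)}{M\beta^3}\ \varepsilon^{-3/2},
\]
and $x^{k+1}$ is an $\varepsilon$ scaled second-order KKT solution of
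\eqref{gen}.
\end{theorem}
\begin{proof} This is given in Appendix II. \end{proof}

Theorem \ref{main} contains the theorem of \cite[Appendix II]{CLTWY}, which
promises either such a solution or an $\varepsilon$ global minimizer. Nothing
is lost in the constants. The proof there takes $R=1$, so that $M=\lambda$, and
requires
\[
\beta\le\min\Big\{\frac12,\ \sqrt{\frac2\lambda},\
\frac3{(18\sqrt2+2)\lambda}\Big\}.
\]
This implies $\beta\le\tau$, since $18\sqrt2+2>27$. The decrease it guarantees
per iteration is $\lambda r^3/48$, against $\lambda r^3/2$ here.

\subsection{The Interpretation of the Model Decrease}

In model \eqref{port}, the set $B$ consists of the self-financing trades that
are small relative to the current holdings. The number $\Delta=-m(s)$ is the
largest gain that the quadratic model predicts for any of them. Each such trade
can be reversed, and the first-order effects of a trade and its reverse cancel.
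Hence no trade has curvature below $-2\Delta$. In particular the optimal trade
$s$ does not, so the marginal gain from extending $s$ is at most $2\Delta$. By
optimality, no other trade in $B$ offers a larger marginal gain at $s$. Thus
$2\Delta$ bounds both the negative curvature and the slope at the new point.
Lemma \ref{sym} in Appendix II is the formal statement.

\subsubsection{Toy Examples}

For $m(h)=-h^2/2$ on $[-1,1]$ we may take $s=1$. Then $m''=m'(s)=-1=-2\Delta$,
so the factor $2$ is sharp in both bounds.

For $m(h)=h-h^2$ on $[0,1]$ we may again take $s=1$. Now $\Delta=0$, while
$m''=-2$ and $m'(s)=-1$. So both bounds fail without symmetry.

For $m(h)=h+ah^2/2$ on $[-1,1]$ with $a$ large, $\Delta=1/(2a)$ is small
although $m'(0)=1$. This is why Theorem \ref{main} certifies $x^{k+1}$ and not
$x^k$.

\section{Discussions and Conclusions}

\subsection{Other Steps and Other Exponents}

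Appendix II uses only two properties of the step $s\in B$: for all $h\in B$,
\[
\nabla m(s)^T(h-s)\ge0\qquad\mbox{and}\qquad h^T\nabla^2f(x)h\ge2m(s).
\]
Let $\hat h$ minimize $h^T\nabla^2f(x)h$ over $B$, which is an eigenvector
computation. Both properties hold at every first-order stationary point $s$ of
\eqref{sub} with $m(s)\le\min\{m(\hat h),m(-\hat h)\}$. Theorem \ref{main}
therefore holds for all such steps.

The exponent $1/2$ enters the proof of Theorem \ref{main} only through
\eqref{third}. For the penalty $\lambda\sum_ix_i^p$ with $0<p<1$, the third
derivative there becomes
$\lambda p(1-p)(2-p)w_i^{p-3}\le4\lambda R^px_i^{-3}$. So the theorem holds
for this penalty with $M=2\lambda R^p$.

\subsection{Conclusions}

The $O(\varepsilon^{-3/2})$ guarantee for the regularized Markowitz model does
not depend on the duality theory of the trust-region subproblem. It follows
from the convexity and symmetry of the trust region and from one bound on the
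third derivative of the penalty.

\section{Appendix}

\subsection{Appendix I: Proof of the Sparsity Bounds}

{\bf Proof of Theorem \ref{sparse}.} Taking $v=e^i-e/K$ in \eqref{soc} gives
\begin{equation}\label{row}
L_i\ \ge\ \frac\lambda4\sum_{j\in P}\Big(\delta_{ij}-\frac1K\Big)^2\bar x_j^{-3/2},
\end{equation}
where $\delta_{ij}$ is the Kronecker symbol. The term $j=i$ alone yields
$L_i\ge\frac\lambda4(1-\frac1K)^2\bar x_i^{-3/2}$, which is (ii). Next, sum
\eqref{row} over $i$. Since $\sum_i(\delta_{ij}-\frac1K)^2=1-\frac1K$, and
since $t^{-3/2}$ is convex and the $\bar x_j$ have mean $1/K$,
\[
\sum_{i\in P}L_i\ \ge\ \frac\lambda4(K-1)\cdot\frac1K\sum_{j\in P}\bar x_j^{-3/2}
\ \ge\ \frac\lambda4(K-1)K^{3/2}.
\]
The equality in (i) follows by summing the definition of $L_i$.
\hfill$\blacksquare$

\subsection{Appendix II: Proof of the Complexity Bound}

\begin{lemma}\label{sym}
Let $B=-B$ be a convex set, $H$ a symmetric matrix and
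$m(h)=g^Th+\frac12h^THh$. Suppose that $s$ minimizes $m$ over $B$, and put
$\Delta=-m(s)$. Then for all $h\in B$,
\[
h^THh\ge-2\Delta\qquad\mbox{and}\qquad\nabla m(s)^Th\ge-2\Delta .
\]
\end{lemma}
\begin{proof}
Since $h$ and $-h$ both lie in $B$,
\[
h^THh=m(h)+m(-h)\ge-2\Delta .
\]
Since $B$ is convex, $m$ has nonnegative derivative at $s$ in the direction
$h-s$. Together with the previous inequality for $h=s$, this gives
\[
\nabla m(s)^Th\ \ge\ \nabla m(s)^Ts=m(s)+\tfrac12s^THs\ \ge\ -2\Delta .
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.} Until the stopping test is met,
each iteration lowers $f$ by more than
$\frac12Mr^3=\frac12M\beta^3\varepsilon^{3/2}$. Hence $k$ exists, obeys the
stated bound, and satisfies $f(x^k)\le f(x^0)$. Write $x=x^k$ and
$z=x^{k+1}=x+s$, with $m$ and $B$ as in \eqref{sub} and $\Delta=-m(s)$. By
\eqref{level}, $\|x\|_\infty\le R$.

We first pass from the model to $f$. Since $r\le\frac12$, every point $w$ of
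the segment $[x,z]$ satisfies $\frac12x\le w\le\frac32x$. The only nonzero
third derivatives of $f$ at $w$ are
\begin{equation}\label{third}
0<\frac{\partial^3f}{\partial x_i^3}(w)=\frac{3\lambda}8w_i^{-5/2}
\le\frac{3\lambda}{\sqrt2}\,x_i^{-5/2}\le\frac94Mx_i^{-3}.
\end{equation}
For $h,h',h''\in B$ we have $\sum_i|h_ih_i'h_i''|/x_i^3\le r^3$, by
$|h_i|\le rx_i$ and the Cauchy--Schwarz inequality. Therefore
\[
|\nabla^3f(w)[h,h',h'']|\le T:=\tfrac94Mr^3 .
\]
Fix $h\in B$. Apply Taylor's theorem on $[x,z]$ to $f$, to
$\nabla f(\cdot)^Th$ and to $h^T\nabla^2f(\cdot)h$:
\begin{align*}
f(x)-f(z)&\ \ge\ \Delta-T/6,\\
\nabla f(z)^Th&\ \ge\ \nabla m(s)^Th-T/2,\\
h^T\nabla^2f(z)h&\ \ge\ h^T\nabla^2f(x)h-T .
\end{align*}
By Lemma \ref{sym}, the last two right-hand sides are at least $-(2\Delta+T)$.
By the first line and the stopping test,
$2\Delta+T\le Mr^3+\frac43T=4Mr^3$. Thus
\begin{equation}\label{both}
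\nabla f(z)^Th\ge-4Mr^3\quad\mbox{and}\quad h^T\nabla^2f(z)h\ge-4Mr^3
\qquad\mbox{for all } h\in B .
\end{equation}

It remains to rescale. Let $u$ be a unit vector with $AZu=0$. Since
$z\le\frac32x$, the vector $h=\frac23rZu$ lies in $B$. Substituting it in
\eqref{both}, and using $M\beta\le\frac19$ and $\beta\le\frac12$, we obtain
\[
u^TZ\nabla f(z)\ge-6Mr^2\ge-\varepsilon,\qquad
u^TZ\nabla^2f(z)Zu\ge-9Mr\ge-\sqrt\varepsilon .
\]
The second inequality is \eqref{kkt2}. The first, being valid for every such
$u$, says that the orthogonal projection of $Z\nabla f(z)$ onto the null space
of $AZ$ has norm at most $\varepsilon$. That projection equals
$Z\nabla f(z)-ZA^Ty$ for some $y$, which proves \eqref{kkt1}.
\hfill$\blacksquare$

\end{document}
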